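# Near-Optimality of the EEF: On the Average Error Probability of Counting Random Sinusoids with Increasing Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exponentially embedded family (EEF) criterion selects the correct model order as the noise variance $\sigma^2\to0$. We ask how fast its error probability falls when it counts at most $M$ sinusoids with random parameters, and whether any criterion does better. For frequencies uniform over the full band, we find the leading terms of both the EEF error probability and the minimum error probability. Each is a constant times $(\sigma^2\ln\sigma^{-2})^{M/(6(M-1))}$. The EEF is asymptotically $10\log_{10}(9(M-1))$ dB from the optimum, for every record length $N\ge 3M-2$. If the frequencies stay away from the band edges, the exponent is $1/3$ for every $M\ge3$. In that case we also find the power of the logarithm, and the EEF is again optimal up to a constant factor.

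**Index Terms**

Bayes error, exponentially embedded families, model order selection, sinusoids, super-resolution

## I. Introduction

A model order selection criterion is consistent at high signal-to-noise ratio (SNR) if, for each fixed signal, its error probability vanishes as $\sigma^2\to0$. Ding and Kay [1] introduced this requirement. They showed that the minimum description length criterion fails it and that the EEF [2] meets it, with counting sinusoids as their nonlinear example. Other criteria were later analyzed in the same limit [3], [4], and conditions for consistency and rates of convergence are known for the linear model [5]. For sinusoids, Kharin [6] gives consistency conditions and approximate error probabilities, assuming well separated frequencies when these are estimated.

In practice the signal changes from one record to the next. At every SNR some records then contain sinusoids that are too close to be counted, and a result for a fixed signal does not say how often this happens. We therefore draw the sinusoids at random and ask how much the EEF loses against the best criterion, which may use the prior. For regular models, the Bayes risk theory of Rubin and Sethuraman [7] suggests the rate $(\sigma^2\ln\sigma^{-2})^{d/2}$ when $d$ parameters are tested. We will show that for sinusoids the rate is much slower for every criterion, and that the EEF attains it. Over the full band we obtain the exact loss of the EEF in decibels.

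The closest results concern a single cluster of $k$ complex sinusoids with spacing $\Delta$. Liu and Zhang [8] proved that counting them in the worst case requires a noise level of order $\Delta^{2k-2}$. He, Liu and Wang [9] found how the relative phase improves this when $k=2$. Wen, Lu, Jiang and Chui [10] found the order of the Bayes risk for *locating* such a cluster with random phases, and gave conditional guarantees for counting it. These works do not give the average probability of a counting error. That requires control of clusters within clusters, at all scales and up to the band edges, which Lemma 2 provides. The determinant in its proof has a single-cluster counterpart in [10], and lower bounds by moment matching are used in [8], [10]. The annihilating filter is Prony's, and the factor $3/2$ is familiar from forward-backward smoothing [11].

Section II sets up the problem. Section III treats the EEF, and Section IV compares it with all other criteria. Section V gives examples and Section VI concludes. The longer proofs are in the appendices.

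## II. Problem Statement

For $k=1,\ldots,M$, with $M\ge2$, consider

$$\mathcal H_k:\ \mathbf x=\mathbf s(\boldsymbol\theta)+\sigma\mathbf u,\qquad s[n]=\operatorname{Re}\sum_{j=1}^k c_je^{\mathrm i\omega_jn},\quad n=0,\ldots,N-1. \tag{1}$$

Here $\boldsymbol\theta=(\omega_j,c_j)_{j\le k}$, $0<\omega_j<\pi$, $\mathbf u\sim\mathcal N(\mathbf 0,\mathbf I)$, and $\sigma^2$ is known. This is the model of [1, Sec. V-B]. Let $d_k(\mathbf x)$ be the Euclidean distance from $\mathbf x$ to the set of signals of order $k$, with zero amplitudes allowed. The EEF maximizes

$$EEF(k)=f(l_{G_k},3k),\qquad l_{G_k}=\frac{\|\mathbf x\|^2-d_k(\mathbf x)^2}{\sigma^2}, \tag{2}$$

where $f(l,d)=l-d\ln(l/d)-d$ for $l>d$ and $f(l,d)=0$ otherwise.

We take the order, the frequencies, the amplitudes and the noise to be independent, and make three assumptions.

*Assumption 1):* $\mathcal H_k$ has probability $\varpi_k>0$. Each $\omega_j$ is uniform on $\Omega$, which is either the *full band* $(0,\pi)$ or an *interior band* $[\omega_-,\omega_+]\subset(0,\pi)$.

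*Assumption 2):* The $c_j$ have a common density on $\mathbb C$ that is continuous, positive, circularly symmetric and $O(e^{-a|c|})$ for some $a>0$. Rayleigh amplitudes with uniform phases are an example.

*Assumption 3):* $N$ is fixed and $N\ge3M-2$. Section V shows that this bound cannot be lowered.

Let $P_e$ be the error probability of a criterion, averaged over all these variables. Let $P_e^*$ be its infimum over all criteria. We write

$$L=\ln\frac1{\sigma^2},\qquad m=3(M-1),\qquad \alpha=\frac M{2m},\qquad h=\Big\lfloor\frac{M-1}2\Big\rfloor .$$

The positive constants $c$ and $C$ may depend on $N$, $M$ and the prior. The notation $A\sim B$ means $A/B\to1$, and $A\asymp B$ means $cB\le A\le CB$.

The *reflection* $x[n]\mapsto(-1)^nx[n]$ maps $(\omega_j,c_j)$ to $(\pi-\omega_j,\bar c_j)$. It preserves the EEF, the noise distribution and the full-band prior.

## III. Error Probability of the EEF

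### A. The Distance to the Smaller Model

Under $\mathcal H_k$ with $k\ge2$, let $D_k=d_{k-1}(\mathbf s)$. We first show that almost all errors occur when $D_k$ is small.

**Lemma 1 (Errors of the EEF).** *The event*
$$\mathcal G=\{\|\mathbf u\|^2\le0.8L,\ \ \sigma^{0.7}\le\|\mathbf s\|\le\sigma^{-1}\}$$
*has probability $1-O(\sigma^{0.7})$. There is a constant $B\ge1$ such that, for small $\sigma$, the EEF is correct on $\mathcal G$ under $\mathcal H_k$ whenever $k=1$ or $D_k>B\sigma\sqrt L$.*

*Proof:* For fixed $\tau>0$,
$$\Pr\{\|\mathbf u\|^2>\tau L\}=\sigma^{\tau+o(1)}. \tag{3}$$
Also $s[0]$ has a bounded density and $E\|\mathbf s\|<\infty$. This gives the first claim.

We have $0\le\partial f/\partial l\le1$ and $\partial f/\partial d=-\ln_+(l/d)$. Since $d_k(\mathbf x)\le\sigma\|\mathbf u\|$, for $j>k$
$$EEF(j)-EEF(k)\le\|\mathbf u\|^2-3\ln_+\frac{l_{G_k}}{3M}. \tag{4}$$
On $\mathcal G$ we have $l_{G_k}\ge\|\mathbf x\|^2/\sigma^2-\|\mathbf u\|^2\ge\sigma^{-0.6}/2$. So (4) is at most $0.8L-0.9L+C<0$.

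For $j<k$, use $l-d-d\ln_+(l/d)\le f(l,d)\le l$ and $l_{G_k}\le C\sigma^{-4}$ to obtain
$$EEF(k)-EEF(j)\ge\big(D_k/\sigma-\|\mathbf u\|\big)_+^2-\|\mathbf u\|^2-CL. \tag{5}$$
This is positive if $B$ is large. ∎

The next lemma bounds $D_k$ for any arrangement of distinct frequencies. Put $y_j=\sin^2(\omega_j/2)$. For each $j$, let $r_{j1}\le\cdots\le r_{j,k-1}$ be the distances from $y_j$ to the other $y_l$. The proof is in Appendix A.

**Lemma 2 (Lower bound for $D_k$).** *There is a random variable $Z$, with $E[Z^{-\gamma}\mid\boldsymbol\omega]\le C_\gamma$ for every $0<\gamma<1$, such that $D_k\ge cZ\min_j\mu_j$ for each of the following choices:*

*(a) $\mu_j=\prod_l r_{jl}^{3/2}$;*

*(b) $\mu_j=|y_1-y_2|\sin\frac{\omega_1+\omega_2}2$, if $k=2$;*

*(c) $\mu_j=r_{j1}\,r_{j2}^2\,r_{j3}\,r_{j4}^2\cdots$, with exponents alternating between 1 and 2, in an interior band.*

Appendix B derives the following probability bounds from it.

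**Lemma 3 (Probability that $D_k$ is small).** *Let $2\le k\le M$.*

*(a) There is an integrable function $H_k$ on $(0,\infty)^k$ such that, for all $\delta>0$ and $B\ge1$,*
$$\Pr\{D_k\le B\delta^{3(k-1)}\mid\boldsymbol\omega\}\le B\,H_k\Big(\frac{\boldsymbol\omega}\delta\Big)+B\,H_k\Big(\frac{\pi\mathbf 1-\boldsymbol\omega}\delta\Big).$$
*In particular, $\Pr\{D_k\le\epsilon\}\le C\epsilon^{k/(3(k-1))}$ in the full band.*

*(b) In an interior band with $M\ge3$, $\Pr\{D_k\le\epsilon\}\le C\epsilon^{2/3}(\ln\epsilon^{-1})^{h-1}$ for $\epsilon\le1/2$.*

### B. Signals Near a Band Edge

The exponent in Lemma 3(a) is smallest for $k=M$, and the bound is concentrated where all frequencies are near one edge. We therefore introduce scaled parameters $\boldsymbol\psi=(\xi_j,c_j)_{j\le k}\in((0,\infty)\times\mathbb C)^k$. Let $\mathbf s_\delta(\boldsymbol\psi)$ be the signal with $\omega_j=\delta\xi_j$. Then

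$$\mathbf s_\delta(\boldsymbol\psi)=\sum_{r\ge0}\delta^rz_r(\boldsymbol\psi)\,\mathbf e_r,\qquad z_r(\boldsymbol\psi)=\operatorname{Re}\sum_jc_j(\mathrm i\xi_j)^r,\qquad e_r[n]=\frac{n^r}{r!}. \tag{6}$$

For $\boldsymbol\psi$ of order $k$, write $J_k(\boldsymbol\psi)=(z_0,\ldots,z_{m-1})$. A signal of order $M-1$ has exactly $m$ real parameters, so it may be able to match these $m$ coefficients. For $\boldsymbol\psi$ of order $M$, define the remaining mismatch

$$\Lambda(\boldsymbol\psi)=z_m(\boldsymbol\psi)-z_m(\boldsymbol\psi')\quad\text{if }J_{M-1}(\boldsymbol\psi')=J_M(\boldsymbol\psi),$$

and put $\Lambda(\boldsymbol\psi)=\infty$ if no such $\boldsymbol\psi'$ exists.

Let $\kappa$ be the distance from $\mathbf e_m$ to the span of $\mathbf e_0,\ldots,\mathbf e_{m-1}$. The norm formula for the discrete Chebyshev polynomials [12, Sec. 2.8] gives
$$\kappa^2=\binom{N+m}{2m+1}\Big/\binom{2m}m>0 .$$
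The next lemma is proved in Appendix C.

**Lemma 4 (Limit at the edge).** *There is a set of $\boldsymbol\psi$ of order $M$, called generic, whose complement is null and on which $z_0\ne0$, $\Lambda$ is well defined, and the following hold as $\delta\to0$.*

*(a) $\delta^{-m}d_{M-1}(\mathbf s_\delta(\boldsymbol\psi))\to\kappa|\Lambda(\boldsymbol\psi)|$, and $\delta^{-m}d_j(\mathbf s_\delta(\boldsymbol\psi))\to\infty$ for $j\le M-2$.*

*(b) Parameter vectors of order $M-1$ whose signals are within $O(\delta^m)$ of $\mathbf s_\delta(\boldsymbol\psi)$ have frequencies $O(\delta)$.*

*(c) Suppose $\kappa|\Lambda(\boldsymbol\psi)|<t<\infty$. Then there are a neighborhood $U$ of $\boldsymbol\psi$ and maps $T_\delta$, from $U$ into a fixed compact set of scaled parameters of order $M-1$, such that $\|\mathbf s_\delta-\mathbf s_\delta\circ T_\delta\|\le t\delta^m$ on $U$. The image of Lebesgue measure on $U$ under $T_\delta$ has a density bounded uniformly in small $\delta$.*

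*Moreover, the set $\{|\Lambda|\le1\}$ has positive measure.*

Let $\lambda$ be the product of Lebesgue measure for $\xi_1,\ldots,\xi_M$ and the prior for $c_1,\ldots,c_M$. Put $V=\lambda\{|\Lambda|\le1\}$. Multiplying every $\xi_j$ by $t$ multiplies $\Lambda$ by $t^m$, so
$$\lambda\{\kappa^2\Lambda^2\le\tau\}=V(\tau/\kappa^2)^\alpha . \tag{7}$$
Lemma 4 gives $V>0$. Lemmas 3(a) and 4(a), with Fatou's lemma, give $V<\infty$. Hence each set $\{\kappa^2\Lambda^2=\tau\}$ is null. Define
$$K=\frac{2\varpi_MV}{\pi^M\kappa^{2\alpha}}. \tag{8}$$
The record length enters $K$ only through $\kappa$.

### C. The Leading Term

**Theorem 1 (Error probability of the EEF in the full band).** *As $\sigma^2\to0$,*
$$P_e(EEF)\sim K\,(3\sigma^2L)^\alpha .$$

*Proof:* Define $\delta$ by $\delta^m=\sigma\sqrt L$. Then $\delta^M=(\sigma^2L)^\alpha$, and $\sigma^{0.7}=o(\delta^M)$ because $\alpha\le1/3$. By Lemmas 1 and 3(a), the orders $k<M$ contribute $o(\delta^M)$.

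We treat $\mathcal H_M$ in a form that will be used again. Consider a criterion that is invariant under reflection and selects $M$ whenever the EEF does. Apply it to $\mathbf x=\mathbf s_\delta(\boldsymbol\psi)+\sigma\mathbf u$. Say that it has *threshold* $\tau$ if, for each generic $\boldsymbol\psi$ and each fixed $\mathbf u$, it is eventually correct when $\kappa^2\Lambda^2>\tau$ and eventually wrong when $\kappa^2\Lambda^2<\tau$. We claim that such a criterion satisfies
$$\varpi_M\Pr\{\text{error}\mid\mathcal H_M\}\sim K(\tau\sigma^2L)^\alpha . \tag{9}$$

Fix $R$. By bounded convergence, the probability of an error with all $\omega_j\le R\delta$ is
$$(\delta/\pi)^M\big[\lambda\{\kappa^2\Lambda^2\le\tau,\ \max_j\xi_j\le R\}+o(1)\big].$$
The other edge contributes the same amount. By Lemmas 1 and 3(a), all remaining frequency vectors contribute at most
$$C\delta^M\int_{\max_j\xi_j>R}H_M\,d\boldsymbol\xi+o(\delta^M).$$
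Letting $R\to\infty$ and using (7) proves (9).

It remains to find the threshold of the EEF. The vector $\mathbf x$ tends to $z_0\mathbf 1$, which is a limit of single sinusoids. So $\sigma^2l_{G_j}\to Nz_0^2>0$ for every $j$, and (2) becomes
$$EEF(j)=\frac{\|\mathbf x\|^2}{\sigma^2}-L\Big[\frac{d_j(\mathbf x)^2}{\delta^{2m}}+3j+o(1)\Big]. \tag{10}$$
Since $\sigma\|\mathbf u\|=o(\delta^m)$, Lemma 4(a) shows that $d_j(\mathbf x)^2/\delta^{2m}$ tends to $0$ for $j=M$, to $\kappa^2\Lambda^2$ for $j=M-1$, and to $\infty$ for smaller $j$. Thus the EEF eventually selects $M$ if $\kappa^2\Lambda^2>3$, and $M-1$ if $\kappa^2\Lambda^2<3$. Its threshold is 3. ∎

## IV. The Minimum Error Probability

### A. A Lower Bound for All Criteria

Let $\Pi_k$ denote the prior of $\boldsymbol\theta$ under $\mathcal H_k$. A set of signals cannot be recognized cheaply if it lies near a much more probable set of lower order. The following lemma makes this precise.

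**Lemma 5 (Confusable signals).** *Fix $0<\tau<\tau'$. Suppose that, for each small $\sigma$, a set $\mathcal E$ of parameters of order $k$ has a map $T$ into the parameters of order $k-1$ with*
$$\|\mathbf s(\boldsymbol\theta)-\mathbf s(T\boldsymbol\theta)\|^2\le\tau\sigma^2L,\qquad \Pi_k\{\boldsymbol\theta\in\mathcal E:T\boldsymbol\theta\in\mathcal B\}\le\sigma^{\tau'}\Pi_{k-1}(\mathcal B)$$
*for all $\boldsymbol\theta\in\mathcal E$ and all measurable $\mathcal B$. Then $P_e^*\ge(1-o(1))\,\varpi_k\Pi_k(\mathcal E)$.*

*Proof:* For any criterion $\hat k$, the second condition gives
$$P_e\ge\int_{\mathcal E}\Big[\varpi_kP_{\boldsymbol\theta}\{\hat k\ne k\}+\varpi_{k-1}e^{\tau'L/2}P_{T\boldsymbol\theta}\{\hat k=k\}\Big]\,d\Pi_k(\boldsymbol\theta).$$
Under $P_{\boldsymbol\theta}$, the log-likelihood ratio $\ln(dP_{\boldsymbol\theta}/dP_{T\boldsymbol\theta})$ is $\mathcal N(v/2,v)$ with $v\le\tau L$. It is therefore below $\tau'L/2+\ln(\varpi_{k-1}/\varpi_k)$ with probability $1-o(1)$, uniformly on $\mathcal E$. Hence the second term in the bracket is at least $\varpi_kP_{\boldsymbol\theta}\{\hat k=k\}-o(1)$, and the bracket is at least $\varpi_k-o(1)$. ∎

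### B. The Full Band

**Theorem 2 (Minimum error probability in the full band).** *As $\sigma^2\to0$,*
$$P_e^*\sim K\Big(\frac{\sigma^2L}{3(M-1)}\Big)^\alpha,\qquad\text{and so}\qquad \frac{P_e(EEF)}{P_e^*}\to\big(9(M-1)\big)^{\frac M{6(M-1)}} .$$
*Equivalently, to reach the same small error probability, the EEF needs asymptotically $9(M-1)$ times the SNR of the optimal criterion.*

*Proof:* Keep $\delta^m=\sigma\sqrt L$, so that $\delta=\sigma^{1/m+o(1)}$.

For the lower bound, fix $\tau<\tau'<1/m$ and a compact set $\mathcal K$ of generic $\boldsymbol\psi$ with $\kappa^2\Lambda^2<\tau$. Let $\mathcal E$ consist of the corresponding parameters $(\delta\xi_j,c_j)$ and their reflections. Cover $\mathcal K$ by finitely many neighborhoods from Lemma 4(c), with $t=\sqrt\tau$, and define $T$ piecewise from their maps.

On compact sets of scaled parameters, $\Pi_M$ has density $\asymp\delta^M$ and $\Pi_{M-1}$ has density $\asymp\delta^{M-1}$. Therefore
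$$\Pi_M\{\boldsymbol\theta\in\mathcal E:T\boldsymbol\theta\in\mathcal B\}\le C\delta\,\Pi_{M-1}(\mathcal B)\le\sigma^{\tau'}\Pi_{M-1}(\mathcal B).$$
Lemma 5 gives $P_e^*\ge(2-o(1))\varpi_M(\delta/\pi)^M\lambda(\mathcal K)$. Now let $\lambda(\mathcal K)$ increase to (7), and then let $\tau\uparrow1/m$.

For the upper bound, fix $1/m<\tau<3$. Start from the decision of the EEF, and change a decision $M-1$ to $M$ if both of the following hold:

1. $d_{M-1}(\mathbf x)^2>\tau\sigma^2L$.
2. Every parameter vector of order $M-1$ whose signal is within $\delta^m$ of $\mathbf x$ has all its frequencies within $L\delta$ of one band edge.

By Lemma 4(b), condition 2 eventually holds for generic $\boldsymbol\psi$ and fixed $\mathbf u$. By (10), the modified criterion then has threshold $\tau$, and (9) applies.

The modification creates new errors only under $\mathcal H_{M-1}$. On $\mathcal G$ the true signal is within $\delta^m$ of $\mathbf x$. A new error on $\mathcal G$ therefore requires that all true frequencies be within $L\delta$ of one edge, and that $\|\mathbf u\|^2>\tau L$. These two events are independent. By (3) and $\tau>1/m$, their joint probability is at most
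$$C(L\delta)^{M-1}\sigma^{\tau+o(1)}=o(\delta^M).$$
Hence $P_e^*\le(1+o(1))K(\tau\sigma^2L)^\alpha$, and we let $\tau\downarrow1/m$. ∎

The proof locates the loss. For the signals that dominate the error probability, the EEF charges $3L$ for the last sinusoid, whereas the best charge is $L/(3(M-1))$.

### C. An Interior Band

When the edges are excluded, a different mechanism dominates. Three sinusoids within $\Delta$ of each other can, with positive conditional probability, be imitated by two with error $O(\Delta^3)$. Such a triple has probability $\asymp\Delta^2$, which leads to the exponent $2/3$ in Lemma 3(b). Each further pair of sinusoids around the triple adds a logarithm. Appendix D constructs these nested clusters and proves the following.

**Lemma 6 (Nested clusters).** *In an interior band with $M\ge3$, the conditions of Lemma 5 hold with $k=2h+1$ for a set with $\Pi_k(\mathcal E)\ge c(\sigma^2L)^{1/3}L^{h-1}$.*

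**Theorem 3 (Error probabilities in an interior band).** *For $M\ge3$, as $\sigma^2\to0$,*
$$P_e(EEF)\asymp P_e^*\asymp(\sigma^2L)^{1/3}L^{\lfloor(M-3)/2\rfloor}.$$

*Proof:* Lemmas 1 and 3(b) give the upper bound for $P_e(EEF)$. Lemmas 5 and 6 give the lower bound for $P_e^*$. Finally, $P_e^*\le P_e(EEF)$. ∎

## V. Examples

### A. The Size of the Loss

The table evaluates the limits in Theorem 2. None of the entries depends on $N$, the $\varpi_k$, or the amplitude density.

| $M$ | Exponent $\alpha$ | $P_e(EEF)/P_e^*$ | SNR loss |
|---|---|---|---|
| 2 | 1/3 | 2.08 | 9.5 dB |
| 3 | 1/4 | 2.06 | 12.6 dB |
| 4 | 2/9 | 2.08 | 14.3 dB |
| 10 | 5/27 | 2.26 | 19.1 dB |

The example in [1] has $M=3$ and $N=20$. For a fixed signal with $D_k>0$, (3)–(5) show that the EEF errs with probability at most $\sigma^{3-o(1)}$. For random signals in the full band, the error probability is $\sigma^{1/2+o(1)}$. Each tenfold reduction then costs asymptotically 40 dB, even for the optimal criterion. In an interior band it costs 30 dB.

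### B. Shorter Records

Suppose that $N\le3M-3=m$. By Appendix C, the map from parameters of order $M-1$ to the $N$ samples has rank $N$ somewhere. It is analytic, so it has rank $N$ almost everywhere. At such a point, append an $M$th sinusoid of amplitude zero. Both signal maps are then submersions onto a neighborhood of the same signal. The signal distributions under $\mathcal H_{M-1}$ and $\mathcal H_M$ therefore both dominate a multiple of Lebesgue measure on a common open set, and $P_e^*$ stays bounded away from zero.

## VI. Conclusion

For random sinusoids, the EEF attains the best possible order of error probability without using the prior, at every record length for which that probability can vanish. Over the full band its asymptotic loss is exactly $10\log_{10}(9(M-1))$ dB. In an interior band we have found the order for $M\ge3$, but not the leading constants. The results assume known $\sigma^2$, and they do not say how high the SNR must be before the leading term dominates.

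## Appendix A: Proof of Lemma 2

Condition on the frequencies and label them so that $y_1<\cdots<y_k$.

*1) Reduction to a determinant.* Use the first $3k-2$ samples and move the time origin to their center. By circular symmetry,
$$s(t)=\sum_jA_j(\cos\phi_j\cos\omega_jt+\sin\phi_j\sin\omega_jt),$$
where $A_j=|c_j|$ and the $\phi_j$ are independent, uniform and independent of the $A_j$.

The filter $(Ys)(t)=[2s(t)-s(t+1)-s(t-1)]/4$ multiplies a sinusoid of frequency $\omega$ by $y=\sin^2(\omega/2)$. So any signal $\mathbf s'$ of order $k-1$ is annihilated by $q(Y)$ for some monic $q$ of degree $k-1$ with roots in $[0,1]$. The output of $q(Y)$ is available at the $k$ central times. Applied to $\mathbf s$, it has norm at most $C\|\mathbf s-\mathbf s'\|$.

Split this output into even and odd parts. At the central times, $\cos\omega t/a(y)$ and $\sin\omega t/b(y)$ are polynomials in $y$ of successive degrees $0,1,\ldots$, where
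$$(a,b)=\big(1,\sqrt{y(1-y)}\big)\ \text{ for odd }k,\qquad (a,b)=\big(\sqrt{1-y},\sqrt y\big)\ \text{ for even }k .$$
After a fixed invertible change of rows we obtain
$$\Big\|\sum_jA_jq(y_j)\mathbf g_j\Big\|\le C\|\mathbf s-\mathbf s'\|,\qquad \mathbf g_j=\begin{bmatrix}\cos\phi_j\,a(y_j)\,(y_j^r)_{0\le r<\lceil k/2\rceil}\\[2pt] \sin\phi_j\,b(y_j)\,(y_j^r)_{0\le r<\lfloor k/2\rfloor}\end{bmatrix}. \tag{11}$$

Let $\mathbf G=[\mathbf g_1,\ldots,\mathbf g_k]$. For disjoint index sets $I$ and $I'$, put
$$w(I,I')=\prod_{l\in I}a(y_l)\prod_{l\in I'}b(y_l)\prod_{\substack{l<l'\\ \text{both in }I\text{ or both in }I'}}|y_l-y_{l'}| .$$
Let $W$ be this weight when $I$ consists of the odd indices and $I'$ of the even ones. Let $W_j$ be the largest weight over partitions of $\{1,\ldots,k\}\setminus\{j\}$.

A determinant $\det[y_l^{r_i}]$ is the Vandermonde determinant times a polynomial. Laplace expansion therefore bounds every cofactor of column $j$ by $CW_j$. By (11) and Cramer's rule,
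$$A_j|q(y_j)|\,|\det\mathbf G|\le CW_j\|\mathbf s-\mathbf s'\| .$$
Since $q$ is monic, $\sum_jq(y_j)/\prod_{l\ne j}(y_j-y_l)=1$. Thus $|q(y_j)|\ge k^{-1}\prod_lr_{jl}$ for some $j$, and
$$D_k\ge cZ\min_j\Big(\frac W{W_j}\prod_lr_{jl}\Big),\qquad Z=\frac{|\det\mathbf G|}W\min_jA_j . \tag{12}$$

*2) Negative moments of $Z$.* The determinant is linear in each pair $(\cos\phi_j,\sin\phi_j)$, and one of its coefficients is $\pm W$. For uniform $\phi$ and $0<\gamma<1$,
$$E|P\cos\phi+Q\sin\phi|^{-\gamma}=C_\gamma(P^2+Q^2)^{-\gamma/2}\le C_\gamma\min(|P|^{-\gamma},|Q|^{-\gamma}).$$
Integrate the phases one at a time, each time keeping the term that contains this coefficient. This gives $E|\det\mathbf G|^{-\gamma}\le C_\gamma^kW^{-\gamma}$. Since $EA_j^{-\gamma}<\infty$, the moment bound for $Z$ follows.

*3) The ratio $W/W_j$.* Put $y_0=0$ and $y_{k+1}=1$. For $0<\rho<\rho_0=1/(k+1)$, cut the list $y_0,\ldots,y_{k+1}$ at every gap of length at least $\rho$. Call the pieces *runs*. An *edge run* contains $y_0$ or $y_{k+1}$, and no run contains both.

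Give a partition $(I,I')$ the following cost at scale $\rho$. Each pair of indices in the same class and the same run costs 1. An index in an edge run costs a further $1/2$ if its factor, $a$ or $b$, vanishes at that edge. The distance between two points of the list is within a factor $k+1$ of the largest gap between them. Hence, uniformly in the frequencies,
$$\ln\frac1{w(I,I')}=\int_0^{\rho_0}\operatorname{cost}(\rho)\,\frac{d\rho}\rho+O(1). \tag{13}$$

Consider a run containing $n$ of the indices $1,\ldots,k$. Suppose $\nu$ of them are in one class, taken to be the penalized class in an edge run. The cost of the run is $\binom\nu2+\binom{n-\nu}2$, plus $\nu/2$ in an edge run. In both cases it is minimized at $\nu=\lfloor n/2\rfloor$. The minimum is $n(n-1)/4$ for an edge run and $\lfloor(n-1)^2/4\rfloor$ otherwise.

The odd-even partition attains this minimum in every run at every scale. Indeed, it alternates, index 1 is not penalized at $y=0$, and index $k$ is not penalized at $y=1$ for either parity of $k$.

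Let $n_j(\rho)$ be the number of indices in the run containing $j$. Remove $j$ while keeping the same runs. The minimum cost falls by $(n_j-1)/2$ in an edge run, and by $\lfloor(n_j-1)/2\rfloor$ otherwise. So (13) gives
$$\ln\frac{W_j}W\le\int_0^{\rho_0}\frac{n_j(\rho)-1}2\,\frac{d\rho}\rho+O(1)=\frac12\sum_l\ln\frac1{r_{jl}}+O(1).$$
With (12), this proves (a).

In an interior band, no index lies in an edge run when $\rho$ is below a constant. The integrand may then be replaced by $\lfloor(n_j-1)/2\rfloor$, whose integral is $\sum_{l\text{ even}}\ln(1/r_{jl})+O(1)$. This proves (c).

For $k=2$ we have $W_j\le1$ and $W=\cos\frac{\omega_1}2\sin\frac{\omega_2}2\ge\frac12\sin\frac{\omega_1+\omega_2}2$. This proves (b). ∎

## Appendix B: Proof of Lemma 3

By Lemma 2, $\Pr\{D_k\le\epsilon\mid\boldsymbol\omega\}$ is at most the sum over $j$ of $\Pr\{cZ\mu_j\le\epsilon\mid\boldsymbol\omega\}$. By Markov's inequality, each term is at most
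$$C_\gamma\min\{1,(\epsilon/\mu_j)^\gamma\}\qquad\text{for every }0<\gamma<1. \tag{14}$$

*(a)* Let $k\ge3$ and consider term $j$. By reflection, assume $\omega_j\le\pi/2$, and put $\boldsymbol\xi=\boldsymbol\omega/\delta$. Then
$$|y_l-y_j|=\Big|\sin\frac{\omega_l-\omega_j}2\sin\frac{\omega_l+\omega_j}2\Big|\ge c\delta^2|\xi_l^2-\xi_j^2| .$$
So Lemma 2(a) has $\mu_j\ge c\delta^{3(k-1)}X_j^{3/2}$, where $X_j=\prod_{l\ne j}|\xi_l^2-\xi_j^2|$. With $\epsilon=B\delta^{3(k-1)}$, (14) bounds the term by $CB\min(X_j^{-\gamma_1},X_j^{-\gamma_2})$, where
$$\gamma_1=\frac12+\frac1{4(k-1)},\qquad\gamma_2=\frac12+\frac3{4(k-1)}<1 .$$
For $1/2<\gamma<1$ we have $\int_0^\infty|\xi^2-\xi_j^2|^{-\gamma}d\xi=C\xi_j^{1-2\gamma}$. Integrating over the other $k-1$ variables therefore leaves at most $CB\min(\xi_j^{-1/2},\xi_j^{-3/2})$, which is integrable. We take $H_k=C\sum_j\min(X_j^{-\gamma_1},X_j^{-\gamma_2})$.

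For $k=2$, assume by reflection that $\omega_1+\omega_2\le\pi$. Lemma 2(b) has $\mu_j\ge c\delta^3|\xi_1-\xi_2|(\xi_1+\xi_2)^2$. With $\gamma=3/4$, we take the integrable function
$$H_2=C\min\{1,\ |\xi_1-\xi_2|^{-3/4}(\xi_1+\xi_2)^{-3/2}\}.$$

*(b)* In an interior band, the ordered distances $r_{j1},\ldots,r_{j,k-1}$ have a bounded joint density. Put $r_{jk}=1$ and $g_l=\ln(r_{j,l+1}/r_{jl})\ge0$. The density of $(g_l)$ is at most $C\exp(-\sum_llg_l)$, and Lemma 2(c) has
$$\ln\frac1{\mu_j}=\sum_{l=1}^{k-1}\Big\lfloor\frac{3l}2\Big\rfloor g_l .$$
Up to a constant, the tail of this sum is bounded by that of a sum of independent exponential variables with means $\lfloor3l/2\rfloor/l$. At most $h$ of these means equal $3/2$, and the others are smaller. Thus
$$\Pr\{\mu_j\le\epsilon\}\le C\epsilon^{2/3}(1+\ln_+\epsilon^{-1})^{h-1}\qquad\text{for all }\epsilon>0 .$$
With $\gamma=3/4$, the expectation of (14) is at most $C\sum_{\nu\ge0}2^{-3\nu/4}\Pr\{\mu_j\le2^\nu\epsilon\}$. Since $3/4>2/3$, this has the stated bound. ∎

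## Appendix C: Proof of Lemma 4

*1) The generic set.* For $\mathbf z=(z_0,\ldots,z_{m-1})$, consider the equations
$$\sum_{l=0}^{M-1}q_lz_{r+2l}=0,\qquad r=0,\ldots,M-2, \tag{15}$$
for a polynomial $q(v)=\sum_lq_lv^l$. If $\mathbf z=J_{M-1}(\boldsymbol\psi')$, they are solved by $\prod_j(v+\xi_j'^2)$.

Call $\boldsymbol\psi$ generic if $J_M$ has rank $m$ at $\boldsymbol\psi$ and $\mathbf z=J_M(\boldsymbol\psi)$ has these properties:

- $z_0\ne0$, and $\mathbf z$ is a regular value of $J_{M-1}$.
- The matrix $[z_{r+2l}]_{0\le r,l\le M-2}$ is nonsingular.
- The resulting unique monic solution $q$ of degree $M-1$ has simple, nonzero roots.

To see that almost every $\boldsymbol\psi$ is generic, take a point $\boldsymbol\psi^*$ of order $M-1$ with distinct frequencies. Let $c_j=1$ for $\lceil(M-1)/2\rceil$ of them and $c_j=\mathrm i$ for the rest. With $v_j=-\xi_j^2$,
$$z_{2r}=\sum_j(\operatorname{Re}c_j)v_j^r,\qquad z_{2r+1}=-\sum_j(\xi_j\operatorname{Im}c_j)v_j^r .$$
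In the coordinates $(v_j,\operatorname{Re}c_j,\xi_j\operatorname{Im}c_j)$, the Jacobian of $J_{M-1}$ at $\boldsymbol\psi^*$ splits into two confluent Vandermonde blocks, of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. So it is nonsingular.

At the same point, $[z_{r+2l}]$ is the product of $[\operatorname{Re}(c_j(\mathrm i\xi_j)^r)]_{r,j}$ and $[v_j^l]_{j,l}$. The second factor is a Vandermonde matrix, and the first splits into two such blocks. So this matrix is nonsingular, and $q$ has the simple nonzero roots $v_j$.

The last two properties thus fail only on the zero set of a nonzero polynomial in $\mathbf z$. The first fails only on a null set, by Sard's theorem. The analytic map $J_M$ has rank $m$ at any point extending $\boldsymbol\psi^*$, and hence almost everywhere. So its inverse images of null sets are null.

For generic $\boldsymbol\psi$, the polynomial $q$ determines the frequencies of $\boldsymbol\psi'$ up to order. Then $z_0,\ldots,z_{2M-3}$ determine the amplitudes, so $\Lambda$ is well defined. Near $\boldsymbol\psi^*$ extended by a sinusoid of zero amplitude, the inverse function theorem shows that $\boldsymbol\psi'$ exists and that $\Lambda$ is small. Hence $\{|\Lambda|\le1\}$ has positive measure.

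Let $\nabla$ be the forward difference divided by $\delta$. Then
$$\nabla^rs[0]=\operatorname{Re}\sum_jc_j\Big(\frac{e^{\mathrm i\omega_j}-1}\delta\Big)^r . \tag{16}$$
For $\mathbf s=\mathbf s_\delta(\boldsymbol\psi)$ of any order, this converges to $z_r(\boldsymbol\psi)$ together with its derivatives in $\boldsymbol\psi$. In particular, the first $m$ samples have a nonsingular Jacobian at $\boldsymbol\psi^*$ for small $\delta$, as used in Section V-B.

*2) Every close competitor converges.* Let $\boldsymbol\psi$ be generic. Along a sequence $\delta\to0$, let $(\omega_j',c_j')_{j<M}$ have signals $\mathbf s'$ within $O(\delta^m)$ of $\mathbf s_\delta(\boldsymbol\psi)$. No bound on the $c_j'$ is assumed. Then $\nabla^rs'[0]\to z_r(\boldsymbol\psi)$ for $r<m$.

The signal $\mathbf s'$ is annihilated by
$$Q_\delta(\nabla)=\prod_{j=1}^{M-1}\frac{\nabla^2+\eta_j(1+\delta\nabla)}{1+\eta_j},\qquad\eta_j=\frac{4\sin^2(\omega_j'/2)}{\delta^2}.$$
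Along a subsequence, $1/(1+\eta_j)\to\beta_j\in[0,1]$. The coefficients of $Q_\delta(\nabla)$ then converge to those of $\tilde q(\nabla^2)$, where $\tilde q(v)=\prod_j(\beta_jv+1-\beta_j)$ is not the zero polynomial.

The identities $\nabla^rQ_\delta(\nabla)s'[0]=0$ for $r\le M-2$ involve differences of order at most $3M-4=m-1$. Passing to the limit shows that $\tilde q$ solves (15), so it is a nonzero multiple of $q$. It follows that the $\eta_j$ have distinct, finite, positive limits, and so do the ratios $\omega_j'/\delta$.

Equations (16) for $r<2(M-1)$ now form a linear system for the $c_j'$ and their conjugates, whose matrix tends to a nonsingular Vandermonde matrix. Hence the $c_j'$ converge too. Thus $(\omega_j'/\delta,c_j')_j\to\boldsymbol\psi'$, with $J_{M-1}(\boldsymbol\psi')=J_M(\boldsymbol\psi)$.

Every subsequence has such a further subsequence, which proves (b). A competitor of order at most $M-2$ could be padded with zero amplitudes at frequency $\pi/2$, contradicting (b). This proves the second limit in (a).

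Finally, project (6) onto the orthogonal complement of $\mathbf e_0,\ldots,\mathbf e_{m-1}$. Along the subsequence,
$$\|\mathbf s_\delta(\boldsymbol\psi)-\mathbf s'\|\ge(\kappa|\Lambda|-o(1))\delta^m .$$
If $\Lambda=\infty$, no such sequence of competitors exists. In both cases $\liminf\delta^{-m}d_{M-1}\ge\kappa|\Lambda|$.

*3) A competitor attaining the bound.* Suppose $\Lambda(\boldsymbol\psi)$ is finite. Since $\mathbf z$ is a regular value, $J_{M-1}$ has a smooth local inverse $F$ near $\mathbf z$. Near $\boldsymbol\psi$, we may therefore take $\Lambda$ to be the smooth function $z_m-z_m\circ F\circ J_M$.

Let $\sum_{r<m}b_r\mathbf e_r$ be the projection of $\mathbf e_m$ onto the span of $\mathbf e_0,\ldots,\mathbf e_{m-1}$. Near $\boldsymbol\psi$, define
$$T_\delta=F\big((z_r+\delta^{m-r}b_r\Lambda)_{r<m}\big).$$
By (6), locally uniformly,
$$\mathbf s_\delta-\mathbf s_\delta\circ T_\delta=\delta^m\Lambda\Big(\mathbf e_m-\sum_{r<m}b_r\mathbf e_r\Big)+O(\delta^{m+1}).$$
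This completes (a) and gives the distance bound in (c).

The maps $T_\delta$ converge in $C^1$ to the submersion $F\circ J_M$. Adjoin three coordinates of $\boldsymbol\psi$ that make this limit a local diffeomorphism. On a small fixed neighborhood, the augmented maps $T_\delta$ are then injective with Jacobians bounded away from zero. A change of variables gives the density bound. ∎

## Appendix D: Proof of Lemma 6

*1) Matching moments.* Take scales $\Delta_1<\cdots<\Delta_h<1$ and put $t_l=\Delta_l/\Delta_{l+1}$. The signal of order $2h+1$ has one sinusoid $(\omega_0,c_0)$ and, for each $l\le h$, two sinusoids $(\omega_0+\Delta_l\xi_{lj},c_{lj})$, $j=1,2$. Write
$$\mathbf v_l=(\xi_{l1},\xi_{l2},c_{l1},c_{l2})\in\mathbb R^6,\qquad\Phi_r(\mathbf v_l)=c_{l1}\xi_{l1}^r+c_{l2}\xi_{l2}^r .$$
The map $T$ deletes the sinusoid at $\omega_0$ and replaces $\mathbf v_l$ by $\mathbf v_l'=\mathbf v_l+\beta_l\mathbf w_l$, where $\beta_l=\prod_{\nu<l}t_\nu^{3\nu}$. We choose $\mathbf w$ so that
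$$\sum_l\Delta_l^r\big[\Phi_r(\mathbf v_l')-\Phi_r(\mathbf v_l)\big]=c_0\,1_{\{r=0\}},\qquad0\le r<3h . \tag{17}$$

Group these equations into blocks $3b-3\le r\le3b-1$, for $b=1,\ldots,h$, and divide by $\Delta_b^r\beta_b$. They become
$$\sum_l\chi_{rl}\,\frac{\Phi_r(\mathbf v_l+\beta_l\mathbf w_l)-\Phi_r(\mathbf v_l)}{\beta_l}=c_0\,1_{\{r=0\}}, \tag{18}$$
where $\chi_{rb}=1$ and
$$\chi_{rl}=\prod_{\nu=b}^{l-1}t_\nu^{3\nu-r}\quad(l>b),\qquad\chi_{rl}=\prod_{\nu=l}^{b-1}t_\nu^{r-3\nu}\quad(l<b).$$
The exponents are positive for $l>b$ and nonnegative for $l<b$. So (18) is polynomial in $(\mathbf w,\mathbf v,c_0,\mathbf t)$, and its derivative in $\mathbf w$ is block triangular at $\mathbf t=\mathbf 0$.

Take the base point $\mathbf v_l^*=(1,2,1,\mathrm i)$, $\mathbf w=\mathbf 0$, $c_0=0$, $\mathbf t=\mathbf 0$. A vector $(\dot\xi_1,\dot\xi_2,\dot c_1,\dot c_2)$ in the kernel of diagonal block $b$ satisfies
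$$\dot c_1P(1)+\dot c_2P(2)+\dot\xi_1P'(1)+\mathrm i\,\dot\xi_2P'(2)=0$$
whenever $P(\xi)$ is $\xi^{3b-3}$ times a polynomial of degree at most 2. The choice $P=\xi^{3b-3}(\xi-1)(\xi-2)$ gives $\dot\xi_1=\dot\xi_2=0$, because both are real. Then $\dot c_1=\dot c_2=0$.

The implicit function theorem now gives a smooth solution $\mathbf w(\mathbf v,c_0,\mathbf t)$, which vanishes when $c_0=0$. Choose a ball $\mathcal V$ about $\mathbf v^*$ and $t_0\le1/10$ so small that, for $\mathbf v\in\mathcal V$, $|c_0|\le t_0$ and $0\le t_l\le t_0$, we have $\|\partial\mathbf w/\partial\mathbf v\|\le1/2$ and $\xi_{lj},\xi_{lj}'\in(1/2,3)$. Then $\mathbf v\mapsto\mathbf v'$ is injective, with Jacobian at least $2^{-6h}$.

Expand both signals in the frequency offsets from $\omega_0$. The terms of degree $r<3h$ agree by (17). For $r\ge3h$, the left side of (17) has modulus at most $C^r\sum_l\Delta_l^{3h}\beta_l$. The numbers $\Delta_l^{3h}\beta_l$ increase with $l$, and the last equals $\prod_l\Delta_l^3$. Summing against $n^r/r!$ gives
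$$\|\mathbf s(\boldsymbol\theta)-\mathbf s(T\boldsymbol\theta)\|\le C_0\prod_l\Delta_l^3 . \tag{19}$$

*2) Counting the scales.* Let $\tau=1/(5h)$, $\tau'=1/(4h)$ and $\epsilon=\sigma\sqrt{\tau L}/C_0$. Let $n_*$ be the least integer with $t_0^{3n_*}\le\epsilon$, so that $n_*\asymp L$. Let $\omega_0$ range over the middle third of $\Omega$. Use all the scale vectors
$$\Delta_l=t_0^{n_l},\qquad n_1>\cdots>n_h\ge n_0,\qquad n_1+\cdots+n_h=n_*,$$
with integer $n_l$. The constant $n_0$ is chosen to keep all frequencies in $\Omega$. There are $\asymp L^{h-1}$ such vectors.

For each one, the parameters with $\mathbf v\in\mathcal V$ and $|c_0|\le t_0$ form a set of probability $\asymp\prod_l\Delta_l^2\asymp\epsilon^{2/3}$. These sets are disjoint, because an offset in $(\Delta_l/2,3\Delta_l)$ determines $n_l$. Their union $\mathcal E$ therefore has the required probability. The first condition of Lemma 5 follows from (19).

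For the second condition, fix a scale vector, $\omega_0$ and $c_0$. On the remaining parameters, $T$ is injective and has the same Jacobian as $\mathbf v\mapsto\mathbf v'$. The prior densities are bounded above and below on the sets involved. A given image point can arise only when $\omega_0$ is within $3\Delta_1$ of its first frequency. Integrating over $\omega_0$ and $c_0$ thus bounds the image measure by $C\Delta_1\Pi_{2h}$.

Since $\Delta_1\le\epsilon^{1/(3h)}$, summing over the scale vectors gives, for small $\sigma$,
$$\Pi_{2h+1}\{\boldsymbol\theta\in\mathcal E:T\boldsymbol\theta\in\mathcal B\}\le CL^{h-1}\epsilon^{1/(3h)}\,\Pi_{2h}(\mathcal B)\le\sigma^{\tau'}\Pi_{2h}(\mathcal B).\qquad∎$$
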